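# JMER: Optimal Joint Moment Estimation for Randomly Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** If each entry of an $n\times p$ data matrix is observed with probability $q$, only about $nq^k$ records are complete on a given set of $k$ features. This count limits every estimator that treats each set separately, including the DPER covariance estimator. We determine how much the other features can help. For bounded data with an otherwise arbitrary distribution and $qp\ge1$, the minimax squared error per entry of the $k$th moment tensor is, up to constants depending only on $k$,
$$\max_{1\le j\le k}\ \min\Big\{1,\ \frac1{nq^j},\ \frac1{\sqrt{nq^jp^{\,j-1}}}\Big\}.$$
In particular, once $p\ge n$ the effective sample size is $nq$ at every order.

No missing-at-random mechanism or adaptive design with the same budget per record gives a better rate. When $p\ge n$, a single polynomial-time imputation attains the rate at all orders. Under pairwise normality, the optimal covariance rate is attained in polynomial time for all $n$ and $p$. At third order, an efficient estimator that is always optimal would refute the tensor PCA conjecture.

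## 1. Introduction

Missing entries do more damage to an analysis the more variables it involves. If a fraction $q$ of the entries is seen, a mean is computed from about $nq$ records, a covariance from $nq^2$, and a $k$-way table from $nq^k$.

The DPER method of Nguyen et al. [1] estimates each covariance from the two columns concerned and assumes only that pairs of features are normal. Its authors recommend it when there are many more features than records, and they evaluate it by a normalized Frobenius error. They close by noting that it leaves the information in the other features unused, and that normality may fail.

This paper determines the value of that information in the worst case, for moments of every order. No sparsity, low rank or parametric form is assumed. The gain comes from the fact that all the moments belong to one joint distribution. Our contributions are as follows:

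(i) We find the minimax rate for the $k$th moment tensor, without logarithmic factors. It has $2k-1$ regimes, and only the last has the complete-case rate $1/(nq^k)$. An estimator that we call JMER (*Joint Moment Estimation for Randomly Missing Data*) attains it.

(ii) We prove the lower bound for every missing-at-random mechanism with a given budget per record. Asking each respondent a random subset of questions is therefore rate optimal among all adaptive designs.

(iii) We obtain the minimax covariance rate under the pairwise normality assumption of [1], and show that any pair-by-pair method can lose a factor $1/q$.

(iv) We give a polynomial-time imputation of an arbitrary bounded matrix that approximately preserves any Lipschitz statistic on most $k$-tuples of columns. We also prove a conditional computational barrier at order three.

(v) We give a bound for unknown and arbitrarily dependent missing patterns that are independent of the values.

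Section 2 reviews related work and fixes notation. Section 3 states the theorems and algorithms, Section 4 discusses the rates, and Section 5 concludes. The proofs are in the appendices.

## 2. Related works

The first group of related works concerns covariance estimation from incomplete data. The bivariate normal likelihood equations have algebraic degree nine [2]; nothing below depends on identifying DPER with their solution. In high dimensions, rates are known for classes defined by effective rank [3, 4] and for sparse or bandable matrices [5]. They are governed by the number $nq^2$ of complete pairs.

The second group exploits the joint structure of a second moment matrix. For a data matrix of rank $r$ with two entries seen per row, Cao, Liang and Valiant [6] obtain error $O(rp\log p/n)$ in our loss. Zhang et al. [7] allow more entries per row under a factor model.

The closest work is [8]. It projects a corrected cosine similarity matrix of incomplete vectors onto the correlation matrices, in the manner of Higham [9], and proves a minimax rate in which joint estimation improves on separate estimation of pairs. The second-order phenomenon should be credited to that paper, and our Theorem 3.3 is a population counterpart. To our knowledge, the rates for $k\ge3$, the lower bound over all adaptive mechanisms, and Theorems 3.4–3.6 are new.

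The third group concerns tensors. Projecting noisy marginals onto the convex set of feasible marginals is a known technique in differential privacy [10]. Barak and Moitra [11] study tensor completion from separately sampled entries. In our problem each record reveals a whole subtensor, and the resulting dependence produces the intermediate regimes.

We also borrow several proof ideas. The upper bound uses a Hoeffding-type decomposition. The lower bound combines Assouad's method for interactive protocols, as in [12], with a level-$d$ inequality from Boolean analysis [13]. The imputation proof follows the counting lemma of the theory of cut norms [14]. The hardness proof uses Gaussian cloning [15].

**Notation.** The records $X_1,\dots,X_n$ are i.i.d. with law $P$ on $\mathbb R^p$. Record $t$ reveals a set $S_t\subseteq[p]$ and the entries $X_{ti}$, $i\in S_t$. The target is $T=\mathbb E X^{\otimes k}$, with entries $T_I=\mathbb E[X_{i_1}\cdots X_{i_k}]$. For tensors of order $k$ we set
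$$\langle A,B\rangle=p^{-k}\sum_{I\in[p]^k}A_IB_I,\qquad \|A\|^2=\langle A,A\rangle .$$
The Euclidean norm is $|\cdot|$ and $A'$ is the transpose. The positive constants $c,C$ are absolute, and $c_k,C_k$ depend only on $k$.

## 3. Methodology

We use three kinds of missingness mechanism.

- **Bernoulli($q$).** Entries are revealed with a known probability $q$, independently of each other and of the data.
- **$m$-uniform.** The sets $S_t$ are independent of each other and of the data. Each has at least $m$ elements and is uniformly distributed given its size.
- **Sequentially missing at random (MAR) with budget $m$.** The record $X_t$ is independent of all earlier observations. Given those observations and $X_t=x$, the probability that $S_t=S$ does not involve $P$ and depends on $x$ only through $x_S$. Moreover, $\mathbb E|S_t|^k\le m^k$ for all $t$ and $P$.

The last class includes every design that asks at most $m$ questions per respondent, choosing each in the light of all previous answers.

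### 3.1. JMER algorithm without distributional assumptions

Let $\mathcal P$ be the set of all laws on $[-1,1]^p$, and define
$$\rho_k(n,p,m)=\max_{1\le j\le k}\ \min\Big\{1,\ \frac{p^j}{nm^j},\ \sqrt{\frac{p}{nm^j}}\Big\}.$$

**Theorem 3.1.** *Let $1\le k\le p$.*

*(a) Under an $m$-uniform mechanism with $k\le m\le p$, Algorithm 3.1 satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\|\hat T-T\|^2\le\min\Big\{C_k\,\rho_k(n,p,m),\ \ Ck^4\Big(\frac p{nm}+\sqrt{\frac p{nm^2}}\Big)\Big\}.$$

*(b) Under any sequentially MAR mechanism with budget $m$, every estimator satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\|\hat T-T\|^2\ge c_k\,\rho_k(n,p,m).$$
*This holds even if the mechanism is known, the data are binary, and only entries with distinct indices count in the loss.*

*(c) Under the Bernoulli($q$) mechanism with $qp\ge1$, the minimax risk over $\mathcal P$ lies between $c_k\rho_k(n,p,qp)$ and $C_k\rho_k(n,p,qp)$.*

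The proof is in Appendices A and B. The estimator uses the set of feasible moment tensors,
$$\mathcal M=\operatorname{conv}\{u^{\otimes k}:u\in[-1,1]^p\}.$$

**Algorithm 3.1** (JMER).

*Input:* records with at least $m\ge k$ observed entries each. *Output:* $\hat T$.

1. Put $b=\lfloor m/k\rfloor$. For each record $t$, draw $kb$ independent uniform indices from $[p]$. Relabel their distinct values by a uniformly random injection into $S_t$.
2. Split these indices into $k$ batches of size $b$. For batch $l$, put $y_{tl}=\frac pb\sum_iX_{ti}\mathbf e_i$, where the sum runs over the batch with multiplicity.
3. Form $Y=\frac1n\sum_t y_{t1}\otimes\cdots\otimes y_{tk}$.
4. Return the point $\hat T$ of $\mathcal M$ nearest to $Y$.

For Bernoulli data, we apply the algorithm to the records with at least $\max(k,\lfloor qp\rfloor)$ observed entries, and return $0$ if there are none.

Call an estimator *local* if each $\hat T_I$ depends only on the observed data in the columns listed in $I$. Complete-case analysis of each tuple is local, and so is DPER.

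**Theorem 3.2.** *Under the Bernoulli($q$) mechanism with $k\le p$, every local estimator has maximal risk over $\mathcal P$ at least $c_k\min\{1,1/(nq^k)\}$. For $k=2$, the same holds over centered normal laws with unit variances.*

### 3.2. JMER algorithm under the assumption of pairwise normality

Let $\mathcal N$ be the set of laws under which every pair of features is bivariate normal, with arbitrary means and with variances in $(0,1]$.

**Theorem 3.3.** *Let $p\ge2$ and $qp\ge1$. Under the Bernoulli($q$) mechanism, up to absolute constants,*
$$\inf_{\hat\Sigma}\sup_{P\in\mathcal N}\mathbb E\|\hat\Sigma-\Sigma\|^2\asymp\min\Big\{1,\ \frac1{nq^2},\ \frac1{nq}+\frac1{q\sqrt{np}}\Big\}\asymp\rho_2(n,p,qp).$$
*Algorithm 3.2 attains this rate in polynomial time. The lower bound already holds for jointly normal laws.*

Theorems 3.2 and 3.3 are proved in Appendix C.

**Algorithm 3.2** (JMER for pairwise normal data).

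*Input:* an incomplete data set. *Output:* $\hat\Sigma$.

1. From the first half of the records, compute the available-case means $\hat\mu_i$ and uncorrected standard deviations $\hat s_i$. Cap $\hat s_i$ at $1$, and set both to $0$ for an empty column.
2. In the second half, replace each observed $X_{ti}$ by $\operatorname{sign}(X_{ti}-\hat\mu_i)$.
3. Apply Algorithm 3.1 to these signs with $k=2$, replacing $\mathcal M$ by $\mathcal E=\{K\succeq0:K_{ii}\le1\text{ for all }i\}$. Call the result $\hat K$.
4. Return $\hat\sigma_{ij}=\hat s_i\hat s_j\sin(\pi\hat K_{ij}/2)$.

### 3.3. Polynomial-time imputation for all orders

The next result needs no sampling model for the records. We take values on the grid $\{0,1/L,\dots,1\}$. Rounding real values in $[0,1]$ to this grid changes the statistics below by at most $k/L$.

**Theorem 3.4.** *Let $X$ be any fixed $n\times p$ matrix with entries on the grid, observed through the Bernoulli($q$) mechanism. Algorithm 3.3 runs in time polynomial in $n,p,L$ and returns a completion $\tilde X$ with the following property. For every $k\le p/2$ and every $f:[0,1]^k\to\mathbb R$ that is $1$-Lipschitz in each argument,*
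$$\mathbb E\ \operatorname*{avg}_I\Big(\frac1n\sum_tf(\tilde X_{tI})-\frac1n\sum_tf(X_{tI})\Big)^2\le\frac{Ck^2}{q\min(n,p)},$$
*where $I$ ranges over ordered $k$-tuples of distinct columns.*

The algorithm is given neither $k$ nor $f$. When $p\ge n$, taking $f$ to be a product matches the lower bound in Theorem 3.1 for every fixed $k$. The proof is in Appendix D.

For an $n\times p$ matrix $\Delta$, define the norm
$$N(\Delta)^2=\frac1{pn^2}\max\{\operatorname{tr}(\Delta'\Gamma\Delta):\ \Gamma\succeq0,\ \Gamma_{tt}\le1\text{ for all }t\}.$$

**Algorithm 3.3** (imputation).

*Input:* an incomplete matrix. *Output:* a completed matrix $\tilde X$.

1. For $s=1,\dots,L$, let $Z^s_{ti}=\mathbf 1\{X_{ti}\ge s/L\}$. Put $Y^s_{ti}=Z^s_{ti}/q$ at observed cells and $Y^s_{ti}=0$ elsewhere.
2. Minimize $\sum_sN(F^s-Y^s)^2$ over matrices satisfying $1\ge F^1\ge\dots\ge F^L\ge0$ entrywise and $F^s=Z^s$ at observed cells.
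3. Draw the entries of $\tilde X$ independently on the grid, with $\Pr(\tilde X_{ti}\ge s/L)=F^s_{ti}$.

Step 2 is a convex program whose objective is evaluated by semidefinite programming. Here and in Algorithm 3.2, solving to inverse-polynomial accuracy suffices.

### 3.4. A computational barrier at third order

In *tensor PCA detection*, one observes
$$W_I=\lambda\tbinom p3^{-1/2}u_I+g_I$$
for all three-element sets $I\subseteq[p]$. Here $u$ is uniform on $\{\pm1\}^p$, $u_I=\prod_{i\in I}u_i$, and the $g_I$ are independent standard normals. The task is to distinguish this law from pure noise with vanishing error probability.

The tensor PCA conjecture states that this is impossible in polynomial time when $\lambda\le p^{3/4-\gamma}$ for a fixed $\gamma>0$ [16, 17]. As usual in such reductions, we allow real arithmetic and Gaussian sampling.

**Theorem 3.5.** *Let $k=3$ and $n=p^4$, and let each record reveal three uniformly chosen entries, so that the minimax risk is of order $p^{-3/2}$. Fix $0<\varepsilon<1/6$. If a polynomial-time estimator has risk $O(p^{-5/4-\varepsilon})$ uniformly over $\mathcal P$, then tensor PCA detection is solvable in polynomial time at $\lambda=p^{3/4-\varepsilon/2}$.*

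The proof is in Appendix E.

### 3.5. Estimation without the assumption of uniform missingness

Now let the $S_t$ be i.i.d. from an unknown law $\nu$ and independent of the data. Some tuples may never be seen, so we weight tuples by how often they occur. Let $\langle\cdot,\cdot\rangle_S$ and $\|\cdot\|_S$ average over $S^k$ instead of $[p]^k$, and put $\|A\|_\nu^2=\mathbb E_{S\sim\nu}\|A\|_S^2$.

**Theorem 3.6.** *Suppose $|S_t|\ge m\ge1$, and let $\hat T$ minimize $\sum_t\|X_t^{\otimes k}-M\|_{S_t}^2$ over $M\in\mathcal M$. Then for every $P\in\mathcal P$,*
$$\mathbb E\|\hat T-T\|_\nu^2\le6k\sqrt{\frac p{nm}}.$$
*Conversely, suppose that $m\le p$, that $m/k$ and $\bar p=kp/m$ are integers, and that $\bar p\le n\le\bar p^{\,2k-1}$. Then for some such $\nu$, every estimator has maximal risk at least $c_k\sqrt{p/(nm)}$.*

The proof is in Appendix F.

## 4. Results and Discussion

Consider Bernoulli missingness with $qp\ge1$. For $1\le j<k$, Theorem 3.1 gives the rate $1/(nq^j)$ in the range
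$$p^{j-1}q^{-j}\le n\le p^jq^{1-j}.$$
The complete-case rate $1/(nq^k)$ takes over only when $nq^k\ge p^{k-1}$. Between these ranges, the risk decreases like $n^{-1/2}$. Table 1 shows the case $k=3$.

*Table 1. Minimax risk for third moments.*

| Number of records | Risk |
|---|---|
| $1/q\le n\le p$ | $1/(nq)$ |
| $p\le n\le p/q^2$ | $1/(q\sqrt{np})$ |
| $p/q^2\le n\le p^2/q$ | $1/(nq^2)$ |
| $p^2/q\le n\le p^2/q^3$ | $1/(p\sqrt{nq^3})$ |
| $n\ge p^2/q^3$ | $1/(nq^3)$ |

For every fixed $k$, uniformly consistent estimation is possible exactly when $nq\to\infty$. This is the condition already needed for the means. Local estimators need $nq^k\to\infty$.

For example, take $p=n$ and $q=n^{-2/3}$. Almost no pair of features is ever observed together, and no pair-by-pair covariance estimator is uniformly consistent. Yet one run of Algorithm 3.3 recovers the moments of each fixed order with average squared error $O(n^{-1/3})$.

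The gain also matters at a fixed missing rate. Complete-case analysis loses a factor exponential in $k$, while Theorem 3.4 and the second bound in Theorem 3.1(a) are polynomial in $k$.

## 5. Conclusion

We have determined the minimax cost of randomly missing entries for moments of every order, and shown that adaptive data collection cannot reduce it. When there are at least as many features as records, the missing entries cost no more in rate than losing the same fraction of whole records.

The results have limits. First, the loss averages over tuples. No worst-case gain is possible for one prespecified tuple, since the other features could be constant. Second, the upper bounds require missingness independent of the values. Third, the constants $c_k$ and $C_k$ are not sharp, and we report no experiments. Finally, the best polynomial-time rate for $k\ge3$ and $n\gg p$ remains open.

## Appendix A. Proof of Theorem 3.1(a)

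We split the noise in $Y$ into low-order terms, which have small variance, and high-order terms, which correlate weakly with every element of $\mathcal M$.

***The resampled vectors.*** After Step 1, the $kb$ indices have the tie pattern of an i.i.d. uniform sample. Their distinct values form a uniform sample without replacement from $[p]$. The indices are therefore i.i.d. uniform on $[p]$, and they are independent of $X_t$.

Put $\xi_{tl}=y_{tl}-X_t$. Given $X_t$, these $k$ vectors are independent and centered, with $\mathbb E\|\xi_{tl}\|^2\le p/b$.

For $u\in[-1,1]^p$, the number $\langle y_{tl},u\rangle$ is an average of $b$ conditionally i.i.d. variables in $[-1,1]$. Thus $a=\langle\xi_{tl},u\rangle$ satisfies $|a|\le2$ and $\mathbb Ea^2\le1/b$, and Hoeffding's inequality gives $\Pr(|a|>x)\le2e^{-bx^2/2}$. Hence, given $X_t$, for all integers $s\ge2$,
$$(\mathbb E|a|^s)^2\le\mathbb Ea^{2s}\le2\,s!\,(2/b)^s,\qquad\mathbb E|a|^s\le2^{s-2}/b.\tag{A.1}$$

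***The decomposition.*** Fix $2\le j\le k+1$. Expand $\bigotimes_l(X_t+\xi_{tl})$ according to the set $J\subseteq[k]$ of positions that carry a factor $\xi_{tl}$. Write $Y-T=A+B$, where $B$ collects the terms with $|J|\ge j$. Terms with different $J$ are orthogonal in expectation, and the records are independent. Therefore
$$\mathbb E\|A\|^2\le\frac1n\sum_{l=0}^{j-1}\binom kl\Big(\frac pb\Big)^l.\tag{A.2}$$

Group the terms of $B$ by the $j$ smallest elements of their index set. This gives
$$B=\sum_{|J|=j}\frac1n\sum_tB_{tJ},$$
where $B_{tJ}$ is the tensor product with factor $\xi_{tl}$ for $l\in J$, factor $y_{tl}$ for $l>\max J$, and factor $X_t$ elsewhere.

Fix $u_1,\dots,u_k\in\{\pm1\}^p$. The variable $Z_t=\langle B_{tJ},u_1\otimes\dots\otimes u_k\rangle$ is centered, and $|Z_t|\le\prod_{l\in J}|\langle\xi_{tl},u_l\rangle|$. Apply the first bound in (A.1) to two factors and the second bound to the others:
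$$\mathbb E|Z_t|^s\le\frac{s!}2\,v\,h^{s-2},\qquad v=16b^{-j},\quad h=2^{j-1}/b.$$
Under this Bernstein condition, the expected maximum of $K$ averages of $n$ independent centered terms is at most $\sqrt{2v\log K/n}+h\log K/n$ [18, Chapter 2].

Let $\|B\|_\vee$ be the maximum of $\langle B,u_1\otimes\dots\otimes u_k\rangle$ over the $K=2^{kp}$ choices of sign vectors. We obtain
$$\mathbb E\|B\|_\vee\le\binom kj\Big(5\sqrt{\frac{kp}{nb^j}}+\frac{2^{j-1}kp}{nb}\Big).\tag{A.3}$$

***The projection.*** By multilinearity, $|\langle B,M\rangle|\le\|B\|_\vee$ for all $M\in\mathcal M$. Since $\mathcal M$ is convex and contains $T$,
$$\|\hat T-T\|^2\le\langle Y-T,\hat T-T\rangle\le\|A\|\,\|\hat T-T\|+2\|B\|_\vee .$$
It follows that
$$\|\hat T-T\|^2\le\|A\|^2+4\|B\|_\vee.\tag{A.4}$$
Taking $j=2$ and using $b\ge m/(2k)$ proves the bound with $Ck^4$.

For the other bound, put $\alpha_j=p^j/(nm^j)$ and $\beta_j=\sqrt{p/(nm^j)}$ for $j\le k$, and $\beta_{k+1}=0$. By (A.2)–(A.4), the risk is at most $C_k(\alpha_{j-1}+\beta_j)$ for each $2\le j\le k+1$. It is also at most $4$.

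Let $j$ be the first index in $[k]$ with $\beta_j<\alpha_j$, or $k+1$ if there is none. If $j=1$, then $\alpha_1>\beta_1>1$ and $\rho_k=1$. Otherwise both $\alpha_{j-1}$ and $\beta_j$ are at most $\max_{l\le k}\min(\alpha_l,\beta_l)$. In either case the risk is at most $C_k\rho_k$. ∎

## Appendix B. Proof of Theorem 3.1(b) and (c)

We use the following form of Assouad's lemma.

**Lemma 1.** *Let $\theta$ be uniform on $\{\pm1\}^{\mathcal A}$, let the data have law $Q_\theta$, and let $\theta^\alpha$ be $\theta$ with coordinate $\alpha$ flipped. Suppose that $\operatorname{avg}_\alpha\mathrm{KL}(Q_\theta\|Q_{\theta^\alpha})\le1/2$ for every $\theta$. Then for any $\eta>0$, all possibly randomized estimators satisfy*
$$\operatorname{avg}_\alpha\mathbb E(\hat t_\alpha-\eta\theta_\alpha/2)^2\ge\eta^2/8.$$

*Proof.* We have $(t-\eta/2)^2+(t+\eta/2)^2\ge\eta^2/2$ for every $t$. Hence the mean of the risks at $\theta$ and $\theta^\alpha$ is at least $\frac{\eta^2}4(1-\mathrm{TV}(Q_\theta,Q_{\theta^\alpha}))$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/2$. ∎

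We also use hypercontractivity [13, Chapter 9]: a polynomial $G$ of degree at most $d$ in independent uniform signs satisfies $\|G\|_{L^w}\le(w-1)^{d/2}\|G\|_{L^2}$ for $w\ge2$.

***The family of laws.*** Fix $1\le j\le k$. Put $d=j-1$, $p_0=\lfloor p/k\rfloor$ and $N=nm^j/p$. For an integer $1\le D\le p_0$, set
$$r=D^d,\qquad\eta^2=c_0\min\{1/r,\ r/N\},\qquad c_0=\min\{1/(1632k),\ 12^{-k}\}.$$
Let $z^{(1)},\dots,z^{(d)}$ be independent and uniform on $\{\pm1\}^D$. For $a\in[D]^d$, write $z_a=\prod_lz^{(l)}_{a_l}$. These $r$ functions are orthonormal. If $d=0$, the only one is the constant $1$.

Take $k$ disjoint groups of $p_0$ features and define $P_\theta$ as follows.

- Group $l\le d$ contains $\lfloor p_0/D\rfloor$ copies of each coordinate of $z^{(l)}$. We call these features *anchors*. They fill at least half of the group.
- The features of group $j$ are *targets*. Given $z$, they are independent signs with means $f_i=\frac12\sin\ell_i$, where $\ell_i=\eta\sum_a\theta_{ia}z_a$ and $\theta_{ia}\in\{\pm1\}$.
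- All other features equal $1$.

***The information in one record.*** Fix a set $S$ of size $s$ and a value $x_S$ of positive probability. Let $\Lambda_{ia}$ be the factor by which $P_\theta(x_S)$ changes when $\theta_{ia}$ is flipped. It equals $1$ if $i\notin S$. If $i\in S$, then
$$\Lambda_{ia}=\mathbb E_\theta\Big[\frac{1+x_i\tilde f_i}{1+x_if_i}\,\Big|\,X_S=x_S\Big]\in[1/3,\,3],$$
where $\tilde f_i=\frac12\sin(\ell_i-2\eta\theta_{ia}z_a)$. The addition formula gives
$$\tilde f_i-f_i=-\sin^2\eta\,\sin\ell_i-\tfrac12\theta_{ia}z_a\sin2\eta\,\cos\ell_i.$$

Let $\omega$ be the conditional density of $z$ given $X_S=x_S$, relative to the uniform law. Put $g=\omega\cos\ell_i/(2+2x_if_i)$, which does not depend on $a$. With $\mathbb E_z$ denoting the uniform average,
$$|\Lambda_{ia}-1|\le2\eta^2+2\eta\,|\mathbb E_z[gz_a]|.$$

Each observed anchor fixes at most one bit of $z$, and each target value has conditional probability at least $1/4$. So $P_\theta(x_S)\ge4^{-s}$, which implies $|g|\le\omega\le4^s$. Since $\mathbb E_z\omega=1$, we get $\mathbb E_z|g|^{1+1/s}\le4$.

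Let $G=\sum_a\gamma_az_a$ with $\sum_a\gamma_a^2=1$. Hölder's inequality and hypercontractivity give $\mathbb E_z[gG]\le4\|G\|_{L^{s+1}}\le4s^{d/2}$. Maximizing over $\gamma$ yields $\sum_a(\mathbb E_z[gz_a])^2\le16s^d$. As $r\eta^2\le1$,
$$\sum_{i,a}(\Lambda_{ia}-1)^2\le s\,(8r\eta^4+128\eta^2s^d)\le136\,\eta^2s^j.\tag{B.1}$$
This holds for every possible observation $(S,x_S)$, which is why adaptivity does not help.

***The information in the sample.*** Given the past, the probability of observing $(S,x_S)$ is $P_\theta(x_S)$ times a factor free of $\theta$, by the MAR assumption. Thus $\Lambda_{ia}$ is the likelihood ratio of the observed record, and it has conditional mean $1$.

For $\Lambda\ge1/3$ we have $\Lambda-1-\log\Lambda\le(\Lambda-1)^2/\Lambda\le3(\Lambda-1)^2$. The chain rule, (B.1) and $\mathbb E|S_t|^j\le m^j$ give
$$\operatorname*{avg}_{i,a}\mathrm{KL}(Q_\theta\|Q_{\theta^{ia}})\le\frac{408\,n\eta^2m^j}{p_0r}\le\frac{816\,k\,\eta^2N}{r}\le\frac12 .$$

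***The separation.*** Call $I$ *good* if $i_l$ lies in group $l$ for every $l$ and is an anchor for $l\le d$. Good tuples have distinct indices and make up at least a fraction $(4k)^{-k}$ of $[p]^k$. Each corresponds to a pair $(i,a)$, with $T_I=\mathbb E_z[z_af_i]$, and all pairs occur equally often.

By Bessel's inequality, the bound $|\sin x-x|\le|x|^3/6$ and hypercontractivity,
$$\operatorname*{avg}_a\Big(\mathbb E_z[z_af_i]-\frac{\eta\theta_{ia}}2\Big)^2\le\frac{\mathbb E_z\ell_i^6}{144r}\le\frac{125^d(r\eta^2)^3}{144r}\le\frac{\eta^2}{144}.$$
Apply Lemma 1, taking $\hat t_{ia}=\hat T_I$ for a uniformly random good tuple corresponding to $(i,a)$. Since $(x-y)^2\ge x^2/2-y^2$, the Bayes risk averaged over good tuples is at least $\eta^2/16-\eta^2/144=\eta^2/18$.

It remains to choose $D$. If $d=0$, then $\eta^2=c_0\min\{1,p/(nm)\}$. If $d\ge1$, take $D=1$ when $N\le1$, and $D=\min\{p_0,\lfloor N^{1/(2d)}\rfloor\}$ otherwise. Then
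$$\min\{1/r,\ r/N\}\ge(2k)^{-d}\min\{1,\ N^{-1/2},\ p^d/N\}.\tag{B.2}$$
The last minimum is the $j$th term of $\rho_k$. Maximizing over $j$ proves (b).

***Proof of (c).*** For $qp\ge1$, the Bernoulli mechanism satisfies $\mathbb E|S_t|^k\le(kqp)^k$. The lower bound follows from (b), since $\rho_k(n,p,kqp)\ge k^{-k}\rho_k(n,p,qp)$.

For the upper bound, let $m=\max(k,\lfloor qp\rfloor)$ and $\tau=\Pr(|S_t|\ge m)$. If $qp\ge k$, then $\tau\ge1/2$, because a binomial median is at least the integer part of the mean. Otherwise $\tau\ge\Pr(\mathrm{Bin}(p,1/p)=k)\ge k^{-k}/e$.

Given all the sizes $|S_t|$, the $n'$ retained records are $m$-uniform. By (a), the conditional risk is at most
$$C_k\,\frac n{n'+1}\,\rho_k(n,p,qp).$$
This also holds for $n'=0$, because $\rho_k\ge1/n$. Finally, $\mathbb E[n/(n'+1)]\le1/\tau$. ∎

## Appendix C. Proofs of Theorems 3.2 and 3.3

***Theorem 3.2.*** Put $\epsilon^2=\frac12\min\{1,1/(nq^k)\}$. Take $k$ groups of $\lfloor p/k\rfloor$ features, let every feature in group $l$ equal a sign $\zeta_l$, and set the other features to $1$. Compare uniform $\zeta$ with the law of density $1+\epsilon\prod_l\zeta_l$.

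For a tuple with one index in each group, the two moments differ by $\epsilon$. Within these columns, only complete records distinguish the two laws, so the KL divergence is at most $nq^k\epsilon^2\le1/2$. As in Lemma 1, the mean of the two risks for that entry is at least $\epsilon^2/8$. Summing over these tuples proves the claim.

For normal laws, compare the identity covariance with the correlation matrix whose off-diagonal entries all equal $\epsilon$. A complete pair contributes divergence $-\frac12\log(1-\epsilon^2)\le\epsilon^2$, and the same argument applies. ∎

***Upper bound in Theorem 3.3.*** We may assume $n\ge2$. Grothendieck's inequality [19] gives $|\langle B,K\rangle|\le2\|B\|_\vee$ for $K\in\mathcal E$. Hence (A.4) holds for $\mathcal E$ with $8$ in place of $4$.

Condition on the first half of the sample, and let $K$ be the second moment matrix of the sign vector in Step 2. The proof of Theorem 3.1(c) gives $\mathbb E\|\hat K-K\|^2\le C\rho_2$.

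Let $s_i^2=\sigma_{ii}$. For a normal pair, Sheppard's formula states that
$$\mathbb E[\operatorname{sign}(X_i-\mu_i)\operatorname{sign}(X_j-\mu_j)]=\frac2\pi\arcsin\frac{\sigma_{ij}}{s_is_j}.$$
Replacing $\mu_i$ by $\hat\mu_i$ changes the $i$th sign with probability at most $d_i=\min\{1,|\hat\mu_i-\mu_i|/s_i\}$. Therefore
$$|\hat\sigma_{ij}-\sigma_{ij}|\le|\hat s_i-s_i|+|\hat s_j-s_j|+\pi(d_i+d_j)+\tfrac\pi2|\hat K_{ij}-K_{ij}|.$$
Given the number $n_i$ of available entries in the first half of column $i$, both $\mathbb Ed_i^2$ and $\mathbb E(\hat s_i-s_i)^2$ are at most $C/(n_i+1)$. Unconditionally they are at most $C\min\{1,1/(nq)\}\le C\rho_2$. This proves the upper bound.

***Lower bound in Theorem 3.3.*** Let $p_0=\lfloor p/2\rfloor$, $1\le r\le p_0$ and $r\eta^2\le1$. Put $X_i=(v_i'z+g_i)/\sqrt2$, where $z\sim N(0,I_r)$ and the $g_i$ are independent standard normals. Each basis vector $\mathbf e_a$ serves as $v_i$ for $\lfloor p_0/r\rfloor$ anchors. There are $p_0$ targets with $v_i=\eta\theta_i$, $\theta_i\in\{\pm1\}^r$, and all other $v_i$ are $0$. The anchor–target covariances equal $\eta\theta_{ia}/2$ and fill at least $p^2/32$ entries.

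Flipping $\theta_{ia}$ replaces $v_i$ by a vector $\tilde v_i$ of the same length. In a record with $i\in S$, this affects only the conditional law of $X_i$ given the other observed entries. Put
$$G=\sum_{l\in S\setminus\{i\}}v_lv_l',\qquad H=I-(I+G)^{-1}.$$
Given those entries, $z$ is $N(\hat z,I-H)$, where $\mathbb E\hat z\hat z'=H$. So $\sqrt2X_i$ is conditionally normal, with mean $v_i'\hat z$ and variance $1+|v_i|^2-v_i'Hv_i\ge1$.

The flip changes the mean by $2\eta|\hat z_a|$. It changes the variance by
$$|(v_i-\tilde v_i)'H(v_i+\tilde v_i)|\le4\eta\sqrt{H_{aa}}.$$
For normal laws with variances at least $1$, the KL divergence is at most half the sum of the squares of these two changes. Given $S$, its expectation is thus at most $10\eta^2H_{aa}$.

Now $H\preceq I$, $H\preceq G$ and $\mathbb EG_{aa}\le qp/r$. Hence the divergence for the whole sample is at most $10nq\eta^2\min\{1,qp/r\}$.

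Apply Lemma 1 twice. First take $r=1$ and $\eta^2=\frac1{20}\min\{1,1/(nq)\}$. Then take $\eta^2=\frac1{20}\min\{1/r,r/N\}$, with $N=nq^2p$ and $r$ chosen as in (B.2) for $d=1$. These choices give the two terms of $\rho_2$. ∎

## Appendix D. Proof of Theorem 3.4

Define
$$\|\Delta\|_\circ^2=\frac1{pn^2}\max_{w\in[-1,1]^n}|\Delta'w|^2.$$
The positive semidefinite case of Grothendieck's inequality [19] gives $\|\Delta\|_\circ^2\le N(\Delta)^2\le\frac\pi2\|\Delta\|_\circ^2$. Put $\Delta^s=F^s-Z^s$. Since $(Z^s)$ is feasible in Step 2, the triangle inequality gives
$$\sum_s\|\Delta^s\|_\circ^2\le4\sum_sN(Y^s-Z^s)^2\le2\pi\sum_s\|Y^s-Z^s\|_\circ^2.\tag{D.1}$$

***The noise.*** Let $R_{ti}$ indicate an observed cell, let $n_i=\sum_tR_{ti}$, and let $\epsilon_{ti}$ be independent uniform signs. By symmetrization,
$$\mathbb E\|Y^s-Z^s\|_\circ^2\le\frac4{pn^2q^2}\,\mathbb E\max_{w\in\{\pm1\}^n}\sum_iV_i(w)^2,\qquad V_i(w)=\sum_t\epsilon_{ti}R_{ti}Z^s_{ti}w_t.$$
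A column with $n_i>2nq$ has $V_i^2\le n_i^2\le4(n_i-nq)^2$. Such columns contribute at most $4nqp$ to the expected maximum.

Given $R$, the remaining $V_i(w)$ are independent and sub-Gaussian with variance proxy $2nq$. Hence $\mathbb E\exp(V_i^2/(8nq))\le\sqrt2$. Bounding the maximum over $w$ by a sum of exponentials shows that these columns contribute at most $8nq(n+p/2)\log2$. Thus
$$\mathbb E\|Y^s-Z^s\|_\circ^2\le\frac{28(n+p)}{npq}.\tag{D.2}$$

***The statistics.*** Condition on $R$. Pass from $f(X_{tI})$ to $f(\tilde X_{tI})$ by replacing one argument at a time. The imputed entries are independent, so summation by parts shows that step $l$ changes the conditional mean of the statistic by
$$\frac1L\sum_{s=1}^L\frac1n\sum_tw_t^s\,\Delta^s_{t,i_l}.$$
Here $w^s_t\in[-1,1]$ is $L$ times the expected increment of $f$ as argument $l$ moves from $(s-1)/L$ to $s/L$. It depends on the other indices of $I$ but not on $i_l$.

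For fixed other indices, $i_l$ ranges over at least $p/2$ columns. The mean square of this change is therefore at most $\frac2L\sum_s\|\Delta^s\|_\circ^2$. Adding the $k$ steps by Minkowski's inequality bounds the average squared conditional bias by $\frac{2k^2}L\sum_s\|\Delta^s\|_\circ^2$.

By the Efron–Stein inequality and independence across rows, the conditional variance is at most $k/n$. Combining these bounds with (D.1) and (D.2) proves the theorem. ∎

## Appendix E. Proof of Theorem 3.5

We hide the unknown spike among many known ones. With enough spikes, their trace in the second moments can be cancelled exactly.

Put $\mu=\lambda\binom p3^{-1/2}$, $\beta=2\Phi(\mu/\sqrt{24p})-1$ and $r=\lfloor1/(4\beta)\rfloor$, where $\Phi$ is the standard normal distribution function. Then
$$r\asymp1/\beta\asymp p^2/\lambda=p^{5/4+\varepsilon/2}.$$
In this appendix, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ average over three-element sets, identified with increasing triples. This increases the assumed risk bound by at most a constant factor.

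***A valid distribution.*** Let $u^1,\dots,u^r$ be independent uniform sign vectors. Write $U^a=(u^a_I)_I$ and $G=\frac1r\sum_au^a(u^a)'$. Let $\mathcal G$ be the event that $\|G-I_p\|_{\rm op}\le1$ and that the Gram matrix $(\langle U^a,U^b\rangle)_{a,b}$ has operator norm at most $2$.

The first condition holds with probability tending to $1$, because $r/p\to\infty$ [20, Theorem 4.6.1]. So does the second, because the off-diagonal Gram entries have expected sum of squares at most $r^2/\binom p3\to0$.

We claim that on $\mathcal G$ there is a law on $\{\pm1\}^p$ with zero means, zero pairwise covariances, and third moments
$$T=\frac\beta2\sum_aU^a.\tag{E.1}$$

Consider two random vectors. The first is $\tau u^a$, where $a$ is uniform and, independently, $\tau=1$ with probability $1/3$ and $\tau=-1/2$ otherwise. Its first three moments are $0$, $G/2$ and $\frac1{4r}\sum_aU^a$.

The second is the sign vector of a centered normal vector with covariance $I_p-\sin[\frac\pi4(G-I_p)]$, where the sine acts entrywise. This is a correlation matrix, because the operator norm is submultiplicative for entrywise products and $\sinh(\pi/4)<1$. The odd moments of the sign vector vanish. By Sheppard's formula, its off-diagonal second moments are $-G_{ij}/2$.

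Choose each of these vectors with probability $2\beta r\le1/2$, and the zero vector otherwise. Then round the coordinates independently to signs, preserving their means. The resulting law has the claimed moments. On any triple $I$, its density relative to the uniform law is $1+T_I\prod_{i\in I}x_i$.

***Simulating the records.*** One $N(\theta,1)$ variable yields $K$ independent $N(\theta/\sqrt K,1)$ variables: append $K-1$ standard normals and apply an orthogonal matrix with constant first column.

Use this to split $W$ into two copies $W^{(1)}$ and $W^{(2)}$. Split each $W^{(1)}_I$ into $12p$ further copies and take their signs. Under the planted law, with $u^1=u$, these signs are conditionally independent with mean $\beta u^1_I$. Draw $u^2,\dots,u^r$ ourselves.

To produce a record, draw a uniform triple $I$ and a label. With probability $1/2$, the label is an unused sign for $I$. Otherwise it is a random sign with mean $\beta\sum_{a\ge2}u^a_I$. Reveal three signs on $I$, uniform subject to their product being the label.

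Each triple is drawn $(6+o(1))p$ times on average. By a Chernoff bound and a union bound, the supply of signs runs out with probability $o(1)$, in which case we accept the null. We may therefore analyze an unlimited supply. Under the planted law and on $\mathcal G$, the records are then exactly a sample from the law constructed above.

***The test.*** Run the estimator, and put
$$H=\hat T-\frac\beta2\sum_{a\ge2}U^a,\qquad Z=\frac{\sum_IH_IW^{(2)}_I}{(\sum_IH_I^2)^{1/2}},$$
with $Z=0$ if $H=0$. Reject the null when $Z>\log p$. Under the null, $W^{(2)}$ is independent of $H$, so the error probability tends to $0$.

Under the planted law, write $H=\frac\beta2U^1+\Delta$ with $\Delta=\hat T-T$. The assumed risk bound gives $\mathbb E[\|\Delta\|^2\mathbf 1_{\mathcal G}]=o(1/r)$. The event $\mathcal G$, the tensor (E.1) and the law of the records are all invariant under permutations of $u^1,\dots,u^r$. Hence
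$$\mathbb E[\langle\Delta,U^1\rangle^2\mathbf 1_{\mathcal G}]=\frac1r\,\mathbb E\Big[\sum_a\langle\Delta,U^a\rangle^2\mathbf 1_{\mathcal G}\Big]\le\frac2r\,\mathbb E[\|\Delta\|^2\mathbf 1_{\mathcal G}]=o(\beta^2).$$

So with probability tending to $1$, we have $\langle H,U^1\rangle\ge\beta/4$ and $\|H\|\le r^{-1/2}$. Given such $H$ and $u$, the statistic $Z$ is normal with variance $1$ and mean
$$\frac\lambda{\sqrt2}\,\frac{\langle H,U^1\rangle}{\|H\|}\ge\frac{c\lambda}{\sqrt r}\asymp p^{1/8-3\varepsilon/4}.$$
Since $\varepsilon<1/6$, the test rejects with probability tending to $1$. ∎

## Appendix F. Proof of Theorem 3.6

***Upper bound.*** Define
$$\mathcal L_n(M)=\frac1n\sum_t\big(\|M\|_{S_t}^2-2\langle X_t^{\otimes k},M\rangle_{S_t}\big),\qquad\mathcal L=\mathbb E\mathcal L_n.$$
Independence of $S_t$ and $X_t$ gives $\mathcal L(M)-\mathcal L(T)=\|M-T\|_\nu^2$. Since $\hat T$ minimizes $\mathcal L_n$, its risk is at most $\mathbb E\sup_{\mathcal M}(\mathcal L-\mathcal L_n)$.

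Write $M=\mathbb Eu^{\otimes k}$ for a random $u\in[-1,1]^p$, and let $v$ be an independent copy of $u$. Then
$$\|M\|_S^2=\mathbb E\langle\mathbf 1,u\circ v\rangle_S^k,\qquad\langle x^{\otimes k},M\rangle_S=\mathbb E\langle x,u\rangle_S^k,$$
where $\circ$ is the entrywise product.

The map $x\mapsto x^k$ is $k$-Lipschitz on $[-1,1]$. Symmetrization and the contraction principle [18, Chapter 11] therefore bound the risk by $2k\mathcal R(\mathbf 1)+4k\mathcal R(X)$. Here, for $x_t=\mathbf 1$ or $x_t=X_t$ and independent uniform signs $\epsilon_t$,
$$\mathcal R(x)=\mathbb E\sup_{u\in[-1,1]^p}\frac1n\sum_t\epsilon_t\langle x_t,u\rangle_{S_t}=\frac1n\sum_i\mathbb E\Big|\sum_{t:\,i\in S_t}\frac{\epsilon_tx_{ti}}{|S_t|}\Big|.$$
By the Cauchy–Schwarz inequality,
$$\mathcal R(x)\le\frac1n\Big(p\,\mathbb E\sum_t\frac1{|S_t|}\Big)^{1/2}\le\sqrt{\frac p{nm}}.$$

***Lower bound.*** Split the features into $\bar p$ blocks of size $m/k$, and let $\nu$ reveal $k$ uniformly chosen blocks. Restrict to laws under which the features within each block are equal. The experiment then has $\bar p$ features, of which $k$ are revealed per record.

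A tuple drawn as in the definition of $\|\cdot\|_\nu$ meets $k$ different blocks with probability $k!/k^k$. On that event, the blocks form a uniform tuple of distinct blocks. Averaging an estimator over the tuples within given blocks cannot increase its loss.

Theorem 3.1(b) therefore bounds the risk below by $c_k\rho_k(n,\bar p,k)$. For $\bar p\le n\le\bar p^{\,2k-1}$, the term $j=k$ of this rate is at least $k^{-k}\sqrt{\bar p/n}$, and $\bar p/n=kp/(nm)$. ∎
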